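# Optimal inference for high-dimensional threshold regression under misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold regressions are usually approximations, but their high-dimensional theory treats them as exact. We study the best least-squares threshold approximation to an arbitrary regression, assuming that its slopes are $s_0$-sparse. When the risk grows quadratically away from the best threshold, the minimax rate for that threshold and for an individual slope is $n^{-1/3}+(s_0\log p/n)^{2/3}$. The threshold Lasso can be as slow as $(s_0\log p/n)^{1/2}$. We attain the optimal rate in polynomial time by comparing candidate thresholds after their least-squares scores have been balanced. The resulting confidence sets are uniformly valid without correct specification, identification conditions or a sparse precision matrix, and their size adapts to the curvature of the risk. The results allow many candidate threshold variables and several regimes.

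*Keywords:* Cube-root asymptotics, Debiased Lasso, Minimax rates, Split points.

*JEL classification:* C12, C14, C24, C55.

## 1 Introduction

A threshold regression summarizes a changing relationship by two linear regimes (Hansen, 2000). In applications such as neighborhood tipping (Card, Mas and Rothstein, 2008), the change may be gradual and neither regime need be linear. Least squares then estimates the best threshold approximation,

$$
(\beta^*,\delta^*,\tau^*)\in\arg\min_{\beta,\delta,\tau}E\big(Y-X'\beta-X'\delta\,\mathbf 1\{Q<\tau\}\big)^2. \tag{1.1}
$$

Li and Yan (2024) construct confidence intervals for the slopes when the dimension $p$ of $X$ may exceed $n$. They build on the threshold Lasso of Lee, Seo and Shin (2016) and the debiasing method of van de Geer et al. (2014). Their theory requires the conditional mean to have exactly the threshold form, with an effect that is either absent or strongly identified. Correct specification matters here because it determines the rate. For fixed $p$, a threshold fitted to a smooth regression converges at the cube-root rate (Bühlmann and Yu, 2002; Banerjee and McKeague, 2007; Koo and Seo, 2015). We know of no optimal rate or valid confidence set for the threshold in (1.1) under misspecification when $p>n$.

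This paper provides both. Suppose that the slopes in (1.1) are $s_0$-sparse and the profile risk grows at least quadratically around $\tau^*$. Our main result is that the minimax rate for $\tau^*$, and for a single slope, is

$$
n^{-1/3}+\Big(\frac{s_0\log p}{n}\Big)^{2/3}. \tag{1.2}
$$

The fixed-dimensional rate therefore survives exactly as long as $s_0\log p\lesssim\sqrt n$. The threshold Lasso, with or without the anchoring penalty of Li and Yan, can lose it once $s_0\log p$ exceeds $n^{1/3}$ by a logarithmic factor. The lower bound holds even when the distribution of the covariates is known. We also find the rate for other orders of curvature, and construct confidence sets whose coverage needs no curvature at all.

The difficulty is that each Lasso fit has an excess risk of order $\varepsilon_n\asymp s_0\log p/n$, which obscures the risk difference between two thresholds at distance $h$. Using the same slopes at both thresholds leaves an error of order $h\sqrt{\varepsilon_n}$. We instead shift one fit until its score approximately equals the score of the other. Excess risk is a quadratic form in the score, so the two excess risks nearly cancel. The score difference may be dense and impossible to estimate, but the part that cannot be estimated always favors the optimal threshold. The remaining error is $\varepsilon_n\sqrt h$, and the lower bound shows that it cannot be removed.

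Several ingredients come from earlier work. The shift is related to the least favorable curves of Severini and Wong (1992) and the orthogonal losses of Foster and Syrgkanis (2023). It is computed by a penalized quadratic program of the type used by Chernozhukov, Newey and Singh (2022). Pairwise comparisons are combined as in Birgé (2006). Testing a candidate against a competitor chosen on separate data follows Takatsu and Kuchibhotla (2025) and Kim and Ramdas (2025). The lower bound uses a sparse mixture as in Ingster, Tsybakov and Verzelen (2010) and Cai and Guo (2017). Andrews, Kitagawa and McCloskey (2021) also allow misspecification, but their target is the slope at the estimated threshold.

Section 2 defines the estimator and gives its oracle inequalities. Section 3 treats inference, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the appendix.

### Notation

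Let $|v|_q$ be the $\ell_q$ norm and $\|\cdot\|$ the operator norm. We observe $4n$ independent copies of $(Y,X,Q)$, divided into four folds of size $n$. The average over fold $k$ is $P_k$. The symbol $P$ integrates over a new observation with all estimates held fixed. Put

$$
\ell_n=\log(2pn),\qquad b_n=\sqrt{\ell_n/n},\qquad \varepsilon_n=s_0b_n^2,\qquad \omega_n(u)=\min\{\varepsilon_n\sqrt u,\ u\sqrt{\varepsilon_n}\}.
$$

Throughout, $s_0\ge1$ and $\varepsilon_n\to0$. The constants $c$ and $C$, and those hidden in $\lesssim$, do not depend on $n$, $p$ or the distribution within the stated class.

## 2 The Score-Balanced Estimator and Oracle Inequalities

### 2.1 The Best Threshold Approximation

A *rule* $A$ assigns each value of the vector $Q$ to one of $M$ regimes, where $M$ is fixed. Let $\mathcal A$ be a finite family of rules. The leading example is a *single-threshold family*, whose rules split on $\{Q_j<\tau\}$ for $j\le d$ and $\tau$ in a grid of size polynomial in $n$. Multiple thresholds and trees with $M$ leaves are also allowed. Define

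$$
X_A=\big(X'\mathbf 1\{A=1\},\dots,X'\mathbf 1\{A=M\}\big)',\qquad \Sigma_A=EX_AX_A',
$$

$$
\rho_A(\theta)=(Y-X_A'\theta)^2,\qquad \psi_A(\theta)=X_A(Y-X_A'\theta).
$$

Let $\theta_A$ minimize $P\rho_A(\theta)$, with minimum $R(A)$. Fix a minimizer $A^*$ of $R$ over $\mathcal A$, and write

$$
\theta^*=\theta_{A^*},\quad \Delta(A)=R(A)-R(A^*),\quad h(A,B)=\Pr(A\ne B),\quad h_A=h(A,A^*).
$$

With one uniformly distributed threshold variable, $h_A=|\tau-\tau^*|$, and $\theta^*$ stacks $\beta^*+\delta^*$ and $\beta^*$.

**Assumption 1.** For a constant $C_0$:

(i) $\log|\mathcal A|\le C_0\ell_n$.

(ii) With $Z=(Y,X')'$, every unit vector $u$ and all $A,B\in\mathcal A$ satisfy

$$
Ee^{(u'Z)^2/C_0}\le2,\qquad E\big[e^{(u'Z)^2/C_0}\mathbf 1\{A\ne B\}\big]\le2h(A,B).
$$

(iii) The smallest eigenvalue of every $\Sigma_A$ is at least $1/C_0$.

**Assumption 2.** For some set $J$ with $|J|\le s_0$, $|\theta^*_{J^c}|_1\le s_0b_n$.

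Let $\mathcal P$ be the class of distributions, each paired with a minimizer $A^*$, that satisfy both assumptions. For one threshold variable, the second part of Assumption 1(ii) holds if $Z$ is uniformly sub-Gaussian given $Q=q$ over the search range. This tail condition is stronger than that of Li and Yan (2024). On the other hand, the conditional mean has no prescribed form, $X$ may depend on $Q$, and $\Sigma_A^{-1}$ may be dense. Sparsity is imposed only at $A^*$, which need not be unique.

### 2.2 Estimation

The tuning constants $K_1,\dots,K_5$ are fixed and chosen sufficiently large, in that order. On the first fold, compute

$$
\widehat H(A,B)=P_1\mathbf 1\{A\ne B\}+b_n^2,\qquad
\widehat\theta_A\in\arg\min_\theta\{P_1\rho_A(\theta)+K_1b_n|\theta|_1\}.
$$

For an ordered pair $(A,B)$, write $\widehat H=\widehat H(A,B)$ and proceed in three steps.

(i) Set $\widehat\theta_{B|A}=\widehat\theta_B$ if $|\widehat\theta_B-\widehat\theta_A|_2\le K_2\widehat H$, and $\widehat\theta_{B|A}=\widehat\theta_A$ otherwise.

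(ii) Let $\widehat a=P_2\{\psi_B(\widehat\theta_{B|A})-\psi_A(\widehat\theta_A)\}$ and $\widehat\Sigma_B=P_2X_BX_B'$. Balance the scores by

$$
\widehat m\in\arg\min_{b_n|m|_1\le\widehat H}\big\{m'\widehat\Sigma_Bm-2\widehat a'm+K_3\widehat H^{1/2}b_n|m|_1\big\}. \tag{2.1}
$$

(iii) Form the following function of one observation:

$$
\xi_{AB}=\rho_B(\widehat\theta_{B|A}+\widehat m)-\rho_A(\widehat\theta_A)+K_4\widehat H^{1/2}\big\{(X_B'\widehat m)^2+2\widehat m'\psi_A(\widehat\theta_A)\big\}. \tag{2.2}
$$

A negative average of $\xi_{AB}$ is evidence against $A$. The *score-balanced estimator* is the rule whose farthest successful challenger is nearest:

$$
\widehat A\in\arg\min_{A\in\mathcal A}D(A),\qquad D(A)=\max\{\widehat H(A,B):P_3\xi_{AB}\le0\}. \tag{2.3}
$$

The set in (2.3) contains $A$, since $\xi_{AA}=0$. The estimator requires $O(|\mathcal A|^2)$ convex programs and does not use $s_0$.

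The penalty in (2.1) is smaller than the usual Lasso penalty by the factor $\widehat H^{1/2}$, because the two scores share most of their noise. The last term of (2.2) absorbs the error from using $\widehat\Sigma_B$ in place of $\Sigma_B$. It is the reason that no precision matrix has to be sparse.

### 2.3 Oracle Inequalities

**Theorem 1.** *With probability tending to one uniformly over $\mathcal P$, every $A\in\mathcal A$ satisfies*

$$
P\xi_{A^*A}\ \ge\ \Delta(A)-C\omega_n(h_A+b_n^2),\qquad
P\xi_{AA^*}\ \le\ -\Delta(A)+C\omega_n(h_A+b_n^2).
$$

The first inequality protects the optimal rule, and the second exposes a suboptimal one. Neither says that $\Delta(A)$ can be estimated, since $\theta_A$ may be dense. To obtain a rate, we describe how the risk grows.

**Assumption 3.** For constants $\kappa\ge1$ and $c_0>0$, $\Delta(A)\ge c_0h_A^\kappa$ whenever $h_A\ge b_n^2$.

Let $\mathcal P_\kappa\subset\mathcal P$ be the corresponding class. A correctly specified model with a fixed jump has $\kappa=1$. A smooth profile risk with a unique, nondegenerate minimum has $\kappa=2$.

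Put $L_n=\log(2d)$ for a single-threshold family and $L_n=\log(2|\mathcal A|)$ otherwise. Define

$$
\underline r_n=\Big(\frac{L_n}{n}\Big)^{\frac1{2\kappa-1}}+\min\Big\{\varepsilon_n^{\frac2{2\kappa-1}},\ \varepsilon_n^{\frac1{2\kappa-2}}\Big\},\qquad r_n=\underline r_n+b_n^2, \tag{2.4}
$$

where the minimum is zero if $\kappa=1$.

**Theorem 2.** *(i) With probability tending to one uniformly over $\mathcal P$,*

$$
h(\widehat A,A^*)\lesssim b_n^2+\max\big\{h_A:\Delta(A)\le C\{\omega_n(h_A)+b_n\sqrt{h_A}\}\big\}.
$$

*(ii) Uniformly over $\mathcal P_\kappa$, $h(\widehat A,A^*)=O_P(r_n)$.*

The same estimator attains $r_n$ for every $\kappa$. For a jump the rate is $\ell_n/n$, and for $\kappa=2$ and $d=1$ it is (1.2). The high-dimensional term changes form at $\kappa=3/2$. Above that value it equals $\varepsilon_n^{2/(2\kappa-1)}$.

## 3 Uniform Inference

### 3.1 Confidence Sets for the Threshold

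For each $A$, choose a competitor on the third fold:

$$
B(A)\in\arg\min\{P_3\xi_{AB}:\widehat H(A,B)\le2\widehat H(A,\widehat A)\}.
$$

Write $\xi=\xi_{AB(A)}$ and $\widehat H=\widehat H(A,B(A))$. Fix $\alpha\in(0,1/2)$ and any $\eta>0$. The set $\widehat{\mathcal C}$ consists of $\widehat A$ and all rules $A$ for which

$$
P_4\xi\ \ge\ -z_{1-\alpha}\Big(\frac{\min\{P_4\xi^2,K_5\widehat H\}+\eta\widehat H}{n}\Big)^{1/2}-K_5\,\omega_n(\widehat H), \tag{3.1}
$$

where $z_{1-\alpha}$ is the standard normal quantile.

**Theorem 3.** *(i) $\liminf_n\inf_{\mathcal P}\Pr(A^*\in\widehat{\mathcal C})\ge1-\alpha$. If $s_0\ell_n=o(\sqrt n)$, this remains true when the last term of (3.1) is dropped.*

*(ii) Uniformly over $\mathcal P_\kappa$, $\max_{A\in\widehat{\mathcal C}}h_A=O_P(r_n)$.*

Part (i) does not use Assumption 3. It therefore covers absent and weak threshold effects, kinks, smooth transitions and ties. When $d>1$, the set covers the threshold variable and its cutoff jointly, and the normal quantile needs no correction for the number of candidates.

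### 3.2 Confidence Intervals for the Slopes

Let $g\in\mathbb R^{Mp}$ be any deterministic unit vector, and compute

$$
\widehat u_A\in\arg\min_{b_n|u|_1\le1}\{u'\widehat\Sigma_Au-2g'u+\varepsilon_n^{-1/4}b_n|u|_1\}. \tag{3.2}
$$

Put $A^\circ=\widehat A$ if $\widehat H(A,\widehat A)\le\sqrt{\varepsilon_n}$, and $A^\circ=A$ otherwise. Define

$$
W_A=\widehat u_{A^\circ}'\psi_A(\widehat\theta_{A^\circ}),\qquad
\widetilde t_A=g'\widehat\theta_{A^\circ}+P_4W_A,\qquad
\widehat\sigma_A^2=\min\{P_4W_A^2,K_5\}+\eta .
$$

For $\alpha'\in(0,1)$, let $\widehat I$ be the smallest interval that contains

$$
\widetilde t_A\pm\big(z_{1-\alpha'/2}\,\widehat\sigma_A/\sqrt n+K_5\varepsilon_n^{3/4}\big)\qquad\text{for all }A\in\widehat{\mathcal C}. \tag{3.3}
$$

**Theorem 4.** *(i) $\liminf_n\inf_{\mathcal P}\Pr(g'\theta^*\in\widehat I)\ge1-\alpha-\alpha'$.*

*(ii) Uniformly over $\mathcal P_\kappa$,*

$$
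\sup_{t\in\widehat I}|t-g'\theta^*|=O_P\big(n^{-1/2}+\varepsilon_n^{3/4}+r_n\big).
$$

*(iii) Suppose that $\Sigma_{A^*}^{-1}g$ also satisfies the sparsity condition in Assumption 2. If the penalty level in (3.2) is $K_1b_n$, then $\varepsilon_n$ may replace $\varepsilon_n^{3/4}$ in (3.3) and in part (ii).*

For $\kappa\ge11/6$, the length is $O_P(r_n)$. At a fixed jump, the same interval has length $O_P(n^{-1/2})$ if $s_0\ell_n\lesssim n^{1/3}$. Under the condition in part (iii), $s_0\ell_n\lesssim\sqrt n$ suffices. Protection against misspecification thus costs nothing in rate when the jump model is true.

## 4 Lower Bounds

This section concerns the single-threshold family with $d\le p$ uniformly distributed threshold variables. The grid consists of the multiples of $n^{-2}$ in a fixed interval $\mathbb T=[t_0,t_1]\subset(0,1)$, with $t_0<t_1$. We take $C_0$ sufficiently large and $c_0$ sufficiently small.

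**Theorem 5.** *Suppose that $p\ge n^\nu$ and $4\le s_0\le p^{1/2-\nu}$ for some $\nu>0$. For every $\kappa\ge1$ there is $c>0$ for which the following hold, even if $X\sim N(0,I_p)$ is known to be independent of $Q$.*

*(i) Every estimator $\widetilde A$ satisfies*

$$
\liminf_n\sup_{\mathcal P_\kappa}\Pr\{h(\widetilde A,A^*)\ge c\,\underline r_n\}\ge1/4 .
$$

*(ii) For $d=1$, the same bound holds for the absolute error of any estimator of the first coordinate of $\beta^*$.*

*(iii) For $d=1$, there is a distribution in $\mathcal P_\kappa$ with only one relevant covariate at which the following holds. Every confidence set with uniform asymptotic coverage $1-\alpha$ over $\mathcal P_\kappa$ has diameter at least $c\,\underline r_n$ with probability at least $3/4-2\alpha-o(1)$.*

The rates $r_n$ and $\underline r_n$ agree up to constants for every $\kappa\ge3/2$. They also agree for $1<\kappa<3/2$ when $\ell_n=n^{o(1)}$, and they differ by at most a factor $\ell_n$ when $\kappa=1$. For $d=1$ and $\kappa\ge11/6$, the slope bounds agree as well. In particular, no interval of length $O(n^{-1/2})$ is uniformly valid over $\mathcal P_2$.

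We finally consider the existing estimator. Given $n$ observations with empirical average $P_n$, it minimizes

$$
P_n\big(Y-X'\beta-X'\delta\mathbf 1\{Q<\tau\}\big)^2+\lambda_n\big|\mathbf D(\tau)(\beta',\delta')'\big|_1+c_\rho\lambda_n|\tau-\tau_a| \tag{4.1}
$$

over the slopes and the grid. Here $\lambda_n=Kb_n$, $\tau_a$ is a fixed anchor, and the diagonal matrix $\mathbf D(\tau)$ holds the root mean squares of the $2p$ regressors. Lee, Seo and Shin (2016) take $c_\rho=0$, and Li and Yan (2024) take $c_\rho>0$.

**Proposition 1.** *Let $d=1$, $s_0\le p$, $s_0\to\infty$ and $\varepsilon_n(n/\log n)^{2/3}\to\infty$. There are distributions in $\mathcal P_2$ under which, for every sufficiently large $K$ and every $c_\rho\ge0$, the minimizer of (4.1) satisfies*

$$
\Pr\big(|\widehat\tau-\tau^*|\ge\sqrt{\varepsilon_n}\big)\to1 .
$$

## 5 Conclusion

The best threshold approximation can be estimated and covered at optimal rates in high dimensions without assuming that the threshold model is true. Misspecification changes the cost of the unknown slopes to $(s_0\log p/n)^{2/3}$, and attaining that rate requires a correction to the threshold criterion itself.

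The theory assumes independent observations, sub-Gaussian tails and sufficiently large tuning constants, and we have not studied finite-sample performance. Data-driven tuning and serial dependence, which matters for state-dependent local projections, remain open.

# Appendix

We drop the subscript $n$ from $b_n$, $\varepsilon_n$, $\omega_n$ and $L_n$, and write

$$
|v|_*=b|v|_1,\qquad H=H(A,B)=h(A,B)+b^2 .
$$

For large $n$, both $H$ and $\widehat H$ are at most 2. "With high probability" means with probability tending to one uniformly over $\mathcal P$. A vector $e$ is called *small* if $|e|_2^2+|e|_*\lesssim\varepsilon$.

## S1 Auxiliary Lemmas

Say that $W$ has *scale* $v$ if $E|W|^q\le q!\,C^qv$ for all integers $q\ge2$. Bernstein's inequality then gives

$$
|(P_k-P)W|\lesssim\sqrt{vx/n}+x/n\quad\text{with probability at least }1-2e^{-x}. \tag{S1.1}
$$

Hence the bound $b\sqrt v+b^2$ holds with high probability, simultaneously for $e^{C\ell_n}$ such variables. They may depend on other folds.

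Call $aY+X_A'v$ a *form* of norm $(a^2+|v|_2^2)^{1/2}$. By Assumption 1(ii), the product of two forms with norms $t,t'\lesssim1$ has scale $(tt')^2$. After multiplication by $\mathbf 1\{A\ne B\}$, it has scale $(tt')^2h(A,B)$ and absolute mean $O(tt'h(A,B))$. Together with Assumption 1(iii), this gives $\|\Sigma_A\|\lesssim1$, $|\theta_A|_2\lesssim1$ and

$$
\|\Sigma_A-\Sigma_B\|\lesssim h(A,B),\qquad |P\psi_A(\theta)-P\psi_B(\theta)|_2\lesssim h(A,B)\quad\text{for }|\theta|_2\lesssim1. \tag{S1.2}
$$

Also, $P\psi_A(\theta)=-\Sigma_A(\theta-\theta_A)$. Applying (S1.1) to indicators shows that, with high probability, $\widehat H\asymp H$ for all pairs.

The first lemma uses a standard decomposition into sparse vectors; compare Loh and Wainwright (2012).

**Lemma S.1.** *With high probability, for $k=1,2$, all $A$ and all $u,v$,*

$$
|u'(P_kX_AX_A'-\Sigma_A)v|\lesssim|u|_*|v|_2+|u|_2|v|_*+|u|_*|v|_* .
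$$

*In particular, $P_k(X_A'v)^2\ge c|v|_2^2-C|v|_*^2$.*

*Proof.* Take a $1/4$-net of the unit sphere on each support of size $j$. The nets have at most $e^{Cj\ell_n}$ points in total. By (S1.1) and a union bound over the nets, $j$ and $A$, the left side is $O(\sqrt j\,b+jb^2)$ for all $j$-sparse unit vectors.

Sort the coordinates of a general $u$ by magnitude and cut them into blocks of size $j$. The Euclidean norms of the blocks sum to at most $|u|_2+|u|_1/\sqrt j$. The left side is therefore at most

$$
C(\sqrt j\,b+jb^2)\big(|u|_2+|u|_1/\sqrt j\big)\big(|v|_2+|v|_1/\sqrt j\big).
$$

Let $t=\max\{|u|_1/|u|_2,\ |v|_1/|v|_2\}$ and $j=\lceil\min(t,1/b)^2\rceil$. If $t\le1/b$, the display is $O(bt|u|_2|v|_2)$. Otherwise it is $O\{(|u|_2+|u|_*)(|v|_2+|v|_*)\}$, and $|u|_2|v|_2\le bt|u|_2|v|_2$. Since $bt|u|_2|v|_2\le|u|_*|v|_2+|u|_2|v|_*$, the first claim follows. The second follows from Assumption 1(iii) and Young's inequality. ∎

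**Lemma S.2.** *With high probability, every $A$ satisfies*

$$
|\widehat\theta_A-\theta^*|_2^2+|\widehat\theta_A-\theta^*|_*\lesssim\varepsilon+h_A^2,
$$

*and $\widehat\theta_{A^*|A}-\theta^*$ is small.*

*Proof.* Let $v=\widehat\theta_A-\theta^*$. Comparison with zero gives $K_1|\widehat\theta_A|_*\le P_1Y^2\lesssim1$. Assumption 2 gives $|\theta^*|_*\lesssim\sqrt\varepsilon$. Thus $|v|_*\le C$, with $C$ free of $K_1$.

By (S1.2) and (S1.1), $|P\psi_A(\theta^*)|_2\lesssim h_A$ and $|(P_1-P)\psi_A(\theta^*)|_\infty\lesssim b$. Assumption 2 also gives

$$
|\theta^*|_*-|\widehat\theta_A|_*\le2\sqrt\varepsilon\,|v|_2+2\varepsilon-|v|_* .
$$

Comparing the Lasso objective at $\widehat\theta_A$ and $\theta^*$, we obtain

$$
P_1(X_A'v)^2+(K_1-C)|v|_*\le(Ch_A+2K_1\sqrt\varepsilon)|v|_2+2K_1\varepsilon .
$$

By Lemma S.1 and $|v|_*\le C$, the left side is at least $c|v|_2^2+K_1|v|_*/2$ for large $K_1$. This proves the first claim.

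The second claim is immediate if $\widehat\theta_{A^*|A}=\widehat\theta_{A^*}$. Otherwise,

$$
cK_2h_A\le K_2\widehat H<|\widehat\theta_A-\widehat\theta_{A^*}|_2\le C(\sqrt\varepsilon+h_A).
$$

For large $K_2$, this forces $h_A\le\sqrt\varepsilon$. Then $\widehat\theta_A-\theta^*$ is small by the first claim. ∎

**Lemma S.3.** *For a pair $(A,B)$, let $a=P\{\psi_B(\widehat\theta_{B|A})-\psi_A(\widehat\theta_A)\}$ and $r=a-\Sigma_B\widehat m$. With high probability, all pairs satisfy $|\widehat m|_2\lesssim H$ and $\widehat m'r\ge0$. On the same event, every small vector $e$ satisfies*

$$
|e'r|\lesssim\min\big\{\sqrt H\,(\varepsilon+\sqrt\varepsilon\,|\widehat m|_2),\ H\sqrt\varepsilon\big\}. \tag{S1.3}
$$

*Proof.* The score difference equals

$$
\{\psi_B(\widehat\theta_A)-\psi_A(\widehat\theta_A)\}-X_BX_B'(\widehat\theta_{B|A}-\widehat\theta_A).
$$

The first part vanishes where $A=B$. Moreover $|\widehat\theta_A|_2\lesssim1$, and $|\widehat\theta_{B|A}-\widehat\theta_A|_2\lesssim H$ by construction. Hence $|a|_2\lesssim H$, and each coordinate of the score difference has scale $H$. Conditioning on the first fold and using $H\ge b^2$, we get $|\widehat a-a|_\infty\lesssim b\sqrt H$.

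Compare the objective (2.1) at $\widehat m$ and at zero. Lemma S.1 and the constraint $|\widehat m|_*\le\widehat H$ give, for large $K_3$,

$$
c|\widehat m|_2^2+\tfrac12K_3\widehat H^{1/2}|\widehat m|_*\le C\widehat H|\widehat m|_2 ,
$$

with $c$ and $C$ free of $K_3$. Therefore

$$
|\widehat m|_2\le C\widehat H,\qquad|\widehat m|_*\le CK_3^{-1}\widehat H^{1/2}|\widehat m|_2 . \tag{S1.4}
$$

For large $K_3$ the constraint is slack. The first-order conditions for $\widehat r=\widehat a-\widehat\Sigma_B\widehat m$ are then

$$
|\widehat r|_\infty\le\tfrac12K_3\widehat H^{1/2}b,\qquad\widehat m'\widehat r=\tfrac12K_3\widehat H^{1/2}|\widehat m|_* .
$$

Now $r=\widehat r+(a-\widehat a)+(\widehat\Sigma_B-\Sigma_B)\widehat m$. By Lemma S.1 and (S1.4),

$$
\widehat m'r\ge|\widehat m|_*\big\{(\tfrac12K_3-C)\widehat H^{1/2}-C|\widehat m|_2-C|\widehat m|_*\big\}\ge0
$$

for large $K_3$. The same decomposition gives

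$$
|e'r|\lesssim|e|_*\big(\sqrt H+|\widehat m|_2+|\widehat m|_*\big)+|e|_2|\widehat m|_* ,
$$

which yields the first bound in (S1.3). The second follows from $|r|_2\lesssim H$. ∎

For $u\ge b^2$, let $N(u)$ be the maximum of $|(P_k-P)\xi_{AB}|$ over $k\in\{3,4\}$ and all pairs with $h_A,h_B\le u$.

**Lemma S.4.** *On the events of Lemmas S.1–S.3, $\xi_{AB}$ has scale $H(A,B)$. Moreover, for all fixed $C'\ge1$ and $c'>0$,*

$$
\lim_{T\to\infty}\limsup_n\sup_{\mathcal P}\Pr\big\{N(C'u)+\omega(u)+\sqrt{u/n}>c'u^\kappa\ \text{for some }u\in[Tr_n,1]\big\}=0. \tag{S1.5}
$$

*Proof.* Write $\xi_{AB}=\xi^{(1)}+\xi^{(2)}+\xi^{(3)}$, where

$$
\xi^{(1)}=\rho_B(\theta^*)-\rho_A(\theta^*),\qquad \xi^{(2)}=\rho_B(\widehat\theta_A)-\rho_A(\widehat\theta_A)-\xi^{(1)} .
$$

These two terms vanish where $A=B$. Their scales are $h(A,B)$ and $h(A,B)|\widehat\theta_A-\theta^*|_2^2$. The term $\xi^{(3)}$ is a sum of products of two forms, one of which has norm $O(H)$, so it has scale $H^2$. This proves the first claim.

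If $h_A,h_B\le u$, Lemma S.2 shows that $\xi^{(2)}+\xi^{(3)}$ has scale $u^2+u\varepsilon$. Put $\bar b^2=\log(n|\mathcal A|)/n$. Then $\bar b^2\lesssim\min(u,\varepsilon)$, so $\bar b\sqrt{u\varepsilon}\lesssim\omega(u)$. Let $\zeta_A=\rho_A(\theta^*)-\rho_{A^*}(\theta^*)$, and let $V(u)$ be the maximum of $|(P_k-P)\zeta_A|$ over $k\in\{3,4\}$ and $h_A\le u$. By (S1.1), with high probability and for all $u\in[b^2,C']$,

$$
N(u)\lesssim V(u)+\omega(u)+u\bar b+\bar b^2 . \tag{S1.6}
$$

We claim that $EV(u)\lesssim\sqrt{uL/n}$. For a general family, this follows by integrating (S1.1) after a union bound, because $L/n\lesssim u$.

For a single-threshold family, symmetrize and fix a variable $j$. Let $\tau_-$ and $\tau_+$ be its extreme thresholds with $h_A\le u$. For $\tau$ between them,

$$
\zeta_{(j,\tau)}=\zeta_{(j,\tau_-)}+G\,\mathbf 1\{\tau_-\le Q_j<\tau\},
$$

where $G$ is the difference between the squared residuals of the two regimes at $\theta^*$. Both $\zeta_{(j,\tau_-)}$ and $G\mathbf 1\{\tau_-\le Q_j<\tau_+\}$ have scale $u$. Given the data, the symmetrized sums of the last term are partial sums of independent symmetric variables. By Lévy's inequality, the tail of their maximum is at most twice the tail of the full sum. Now (S1.1) and a union bound over $j\le d$ prove the claim.

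Markov's inequality over dyadic values of $u\ge Tr_n$ bounds the probability contributed by $V$ to (S1.5) by $CT^{1/2-\kappa}$. It remains to compare the deterministic terms with $u^\kappa$.

- By (2.4), $\sqrt{uL/n}\le T^{1/2-\kappa}u^\kappa$.
- The ratio $\omega(u)/u^\kappa$ is at most $T^{1-\kappa}$ if $\kappa>1$, and at most $\sqrt\varepsilon$ if $\kappa=1$.
- Since $\bar b^2\lesssim(L+\log n)/n$, we have $u\bar b+\bar b^2\lesssim\sqrt{uL/n}+u\sqrt{\log n/n}+\log n/n$. If $\kappa>1$, the last two terms are $o(u^\kappa)$ uniformly over $u\ge n^{-1/(2\kappa-1)}$. If $\kappa=1$, their sum is at most $u\{o(1)+1/T\}$.

This proves (S1.5). ∎

## S2 Proofs of Main Results

### S2.1 Proofs for Section 2

*Proof of Theorem 1.* For a pair $(A,B)$, put

$$
x=\widehat\theta_A-\theta_A,\qquad y=\widehat\theta_{B|A}+\widehat m-\theta_B,\qquad \gamma=K_4\widehat H^{1/2}.
$$

The definitions of $r$ and $\xi_{AB}$ give the identities

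$$
\Sigma_Ax=\Sigma_By+r, \tag{S2.1}
$$

$$
P\xi_{AB}=R(B)-R(A)+y'\Sigma_By-x'\Sigma_Ax+\gamma\big(\widehat m'\Sigma_B\widehat m-2\widehat m'\Sigma_Ax\big). \tag{S2.2}
$$

*Case I: $A=A^*$.* The vector $e=x$ is small. Since $(y-e)'\Sigma_B(y-e)\ge0$, (S2.1) implies

$$
y'\Sigma_By-e'\Sigma_Ae\ge e'(\Sigma_A-\Sigma_B)e-2e'r\ge-CH\varepsilon-2|e'r| .
$$

The last bracket in (S2.2) is at least $c|\widehat m|_2^2-C\sqrt\varepsilon|\widehat m|_2$. Hence $P\xi_{A^*B}\ge\Delta(B)-\mathcal E$, where

$$
\mathcal E=CH\varepsilon+2|e'r|+C\sqrt{H\varepsilon}\,|\widehat m|_2-c\sqrt H\,|\widehat m|_2^2 .
$$

*Case II: $B=A^*$.* Now $e=\widehat\theta_{A^*|A}-\theta^*$ is small by Lemma S.2, and $y=e+\widehat m$. Use $(x-y)'\Sigma_A(x-y)\ge0$, (S2.1) and $\widehat m'r\ge0$ to obtain

$$
y'\Sigma_By-x'\Sigma_Ax\le y'(\Sigma_A-\Sigma_B)y-2y'r\le CH(\varepsilon+|\widehat m|_2^2)+2|e'r| .
$$

By (S2.1), the last bracket in (S2.2) equals

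$$
-\widehat m'\Sigma_B\widehat m-2\widehat m'\Sigma_Be-2\widehat m'r\le-c|\widehat m|_2^2+C\sqrt\varepsilon\,|\widehat m|_2 .
$$

For large $K_4$, half of the term $-c\gamma|\widehat m|_2^2$ absorbs $CH|\widehat m|_2^2$. Thus $P\xi_{AA^*}\le-\Delta(A)+\mathcal E$, with $\mathcal E$ of the same form as before.

Insert the first bound of (S1.3) into $\mathcal E$ and maximize over $|\widehat m|_2$. This gives $\mathcal E\le C\varepsilon\sqrt H$. The second bound of (S1.3), together with $|\widehat m|_2\lesssim H$, gives $\mathcal E\le CH\sqrt\varepsilon$. ∎

*Proof of Theorem 2.* Suppose that, for some $w\ge b^2$,

$$
P_3\xi_{A^*A}>0>P_3\xi_{AA^*}\quad\text{whenever }h_A>w. \tag{S2.3}
$$

The first inequality gives $D(A^*)\lesssim w$. If $h_{\widehat A}>w$, the second gives

$$
\widehat H(\widehat A,A^*)\le D(\widehat A)\le D(A^*).
$$

In either case $h_{\widehat A}\lesssim w$.

For $h_A\ge b^2$, Lemma S.4 and (S1.1) bound the sampling errors in (S2.3) by $Cb\sqrt{h_A}$. Theorem 1 then gives (S2.3) with $w$ equal to the right side of part (i). Under Assumption 3, Theorem 1 and (S1.5) give (S2.3) with $w=Tr_n$, with limiting probability tending to one as $T\to\infty$. This proves part (ii). ∎

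### S2.2 Proofs for Section 3

*Proof of Theorem 3.* (i) Take any sequence of distributions in $\mathcal P$ and any realizations of the first three folds on which the preceding high-probability events hold. Conditionally, $\xi=\xi_{A^*B(A^*)}$ is a fixed function. By Theorem 1 and Lemma S.4, for large $K_5$,

$$
P\xi\ge-K_5\omega(\widehat H),\qquad P\xi^2\le K_5\widehat H,\qquad P\xi^4\lesssim H .
$$

Since $nH\ge\ell_n\to\infty$, Chebyshev's inequality gives

$$
\min\{P_4\xi^2,K_5\widehat H\}\ge\operatorname{Var}(\xi)-o_P(H).
$$

Pass to a subsequence along which $\operatorname{Var}(\xi)/H$ converges. If the limit is zero, then $(P_4-P)\xi=o_P(\sqrt{H/n})$, and the term $\eta\widehat H$ makes (3.1) hold with probability tending to one. If the limit is positive, the Lyapunov ratio is $O(1/(nH))$. The central limit theorem then gives limiting coverage of at least $1-\alpha$. The sequences were arbitrary, so the conclusion is uniform.

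If $\sqrt n\,\varepsilon\to0$, then $\omega(\widehat H)=o(\sqrt{H/n})$. The same argument therefore works without the last term of (3.1).

(ii) By Theorem 2, we may work on the event $h_{\widehat A}\le Tr_n$. Let $h_A\ge CTr_n$, with $C$ so large that $\widehat H(A,A^*)\ge2\widehat H(\widehat A,A^*)$. The triangle inequality for $\widehat H$ gives

$$
\widehat H(A,A^*)\le2\widehat H(A,\widehat A)\le3\widehat H(A,A^*).
$$

So $A^*$ is an eligible competitor, and every eligible $B$ has $h_B\le C'h_A$. By the choice of $B(A)$ and Theorem 1,

$$
P_4\xi_{AB(A)}\le P\xi_{AA^*}+3N(C'h_A)\le-c_0h_A^\kappa+C\omega(h_A)+3N(C'h_A).
$$

The right side of (3.1) is at least $-C\{\sqrt{h_A/n}+\omega(h_A)\}$. Outside the event in (S1.5), with $c'$ small, all such $A$ are therefore excluded. ∎

*Proof of Theorem 4.* Compare (3.2) with zero and use Lemma S.1. This gives $|\widehat u_A|_2\lesssim1$ and $|\widehat u_A|_*\lesssim\varepsilon^{1/4}$. The constraint is thus slack, and $|g-\widehat\Sigma_A\widehat u_A|_\infty\le\varepsilon^{-1/4}b$. By Lemma S.1 again, every small $e$ satisfies

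$$
|e'(g-\Sigma_A\widehat u_A)|\lesssim\varepsilon^{-1/4}|e|_*+\varepsilon^{1/4}|e|_2\lesssim\varepsilon^{3/4}. \tag{S2.4}
$$

For any $A$, put $e=\widehat\theta_{A^\circ}-\theta^*$. Then

$$
\widetilde t_A-g'\theta^*=(P_4-P)W_A+e'(g-\Sigma_A\widehat u_{A^\circ})+\widehat u_{A^\circ}'P\psi_A(\theta^*). \tag{S2.5}
$$

The last term is $O(h_A)$, and $h(A,A^\circ)\lesssim\sqrt\varepsilon$ by construction. If $h_{A^\circ}\lesssim\sqrt\varepsilon$, then $e$ is small, and (S2.4) and (S1.2) bound the middle term by $C\varepsilon^{3/4}$. If $h_{A^\circ}>\sqrt\varepsilon$, Lemma S.2 bounds it by $Ch_{A^\circ}$.

(i) For $A=A^*$, the last two terms of (S2.5) total at most $K_5\varepsilon^{3/4}$ in absolute value. Given the first three folds, $W_{A^*}$ has bounded fourth moment and $PW_{A^*}^2\le K_5$. The subsequence argument for Theorem 3(i) shows that the interval (3.3) at $A^*$ covers $g'\theta^*$ with probability at least $1-\alpha'-o(1)$. Combine this with Theorem 3(i).

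(ii) Apply (S1.1) simultaneously over $A$. If $A^\circ=\widehat A$, then $W_A-W_{\widehat A}$ vanishes where $A=\widehat A$, so

$$
|(P_4-P)(W_A-W_{\widehat A})|\lesssim b\,H(A,\widehat A)^{1/2}\le H(A,\widehat A).
$$

Otherwise $|(P_4-P)W_A|\lesssim b\le\sqrt\varepsilon<\widehat H(A,\widehat A)$. Also $(P_4-P)W_{\widehat A}=O_P(n^{-1/2})$. The claim now follows from (S2.5), Theorem 3(ii) and the boundedness of $\widehat\sigma_A$.

(iii) Let $u^*=\Sigma_{A^*}^{-1}g$, which is feasible in (3.2). The vector

$$
g-\widehat\Sigma_Au^*=(\Sigma_{A^*}-\Sigma_A)u^*+(\Sigma_A-\widehat\Sigma_A)u^*
$$

is the sum of a term with $\ell_2$ norm $O(h_A)$ and a term with $\ell_\infty$ norm $O(b)$. The argument of Lemma S.2 therefore gives $|\widehat u_A-u^*|_2\lesssim\sqrt\varepsilon+h_A$. When $h_A\lesssim\sqrt\varepsilon$, the left side of (S2.4) is then $O(\varepsilon)$. This is the only case in which (S2.4) was used. ∎

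### S2.3 Proofs for Section 4

We first build models with a prescribed profile risk. For a Lipschitz function $G$ on $\mathbb T$, put $F(\tau)=\sqrt{\tau(1-\tau)}\,G(\tau)$. Extend $F$ continuously so that it vanishes outside $[t_0/2,(1+t_1)/2]$ and is linear on the two remaining pieces. Let $f_G=F'$. Then

$$
\sup|f_G|\lesssim\sup|G|+\sup|G'|,\qquad\int f_G^2\lesssim\sup G^2+\int(G')^2 .
$$

Take independent $Q\sim\mathrm{Unif}[0,1]$, $X\sim N(0,I_p)$ and $U\sim N(0,1)$, and set

$$
Y=\sum_{j=1}^pf_{G_j}(Q)X_j+\sigma(Q)U,\qquad 0\le\sigma\le1 .
$$

Assumption 1 holds if $\sum_jf_{G_j}^2$ is bounded. Direct calculation gives

$$
R(\tau)=EY^2-\sum_jG_j(\tau)^2,\qquad\beta_j(\tau)=-G_j(\tau)\sqrt{\frac\tau{1-\tau}},\qquad\delta_j(\tau)=\frac{G_j(\tau)}{\sqrt{\tau(1-\tau)}} . \tag{S2.6}
$$

Unless stated otherwise, $\sigma=1$ and all unspecified $G_j$ vanish. Let $\tau_0$ be a grid point nearest to the middle of $\mathbb T$.

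*Proof of Theorem 5.* The base distribution $\mathbb P_0$ has $G_1=(1-|\tau-\tau_0|^\kappa/2)^{1/2}$. It belongs to $\mathcal P_\kappa$, with optimum $\tau_0$. For a small multiple $h$ of $n^{-2}$, let

$$
\tau_1=\tau_0+h,\qquad\phi(\tau)=(1-|\tau-\tau_1|/h)_+ .
$$

Suppose that we add to $\sum_jG_j^2$ a function $\Gamma$ satisfying

$$
\Gamma(\tau_1)-\Gamma(\tau)\ge\kappa h^\kappa\{1-\phi(\tau)\}. \tag{S2.7}
$$

Put $x=|\tau-\tau_1|$. If $x\le h$, convexity gives $|\tau-\tau_0|^\kappa\ge h^\kappa-\kappa h^{\kappa-1}x$, so $R(\tau)-R(\tau_1)\ge\kappa h^{\kappa-1}x/2$. If $x>h$, then $R(\tau)-R(\tau_1)\ge(h^\kappa+|\tau-\tau_0|^\kappa)/2$. Both bounds are at least $2^{-\kappa}x^\kappa$. The optimum therefore moves to $\tau_1$, and Assumption 3 holds.

In Steps 1 and 2, all $d$ threshold variables equal $Q$.

*Step 1: sampling error.* Replace $G_1$ by $(G_1^2+\kappa h^\kappa\phi)^{1/2}$, so that (S2.7) holds. This changes $f_{G_1}$ by $O(h^{\kappa-1})$ on an interval of length $2h$. The Kullback–Leibler divergence of the whole sample from $\mathbb P_0$ is $O(nh^{2\kappa-1})$. If $h$ is a small constant multiple of $n^{-1/(2\kappa-1)}$, the total variation distance is at most $1/4$.

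*Step 2: hidden slopes.* This step is needed only when $\kappa>1$ and the minimum in (2.4) exceeds $n^{-1/(2\kappa-1)}$. Let $k=\lfloor s_0/2\rfloor-1$, and draw a set $J$ of size $k$ uniformly from $\{2,\dots,p\}$. Keep the base function $G_1$. For $j\in J$ and a small constant $c_1$, set

$$
G_j=a_0+a_1\phi,\qquad a_0=c_1b,\qquad a_1=c_1\min\{b\sqrt h,\ h/\sqrt k\}.
$$

The slopes have at most $s_0$ nonzero entries. The added function $\Gamma=k(a_0+a_1\phi)^2$ satisfies

$$
\Gamma(\tau_1)-\Gamma(\tau)\ge2ka_0a_1\{1-\phi(\tau)\}\gtrsim c_1^2\,\omega(h)\{1-\phi(\tau)\}.
$$

Hence (S2.7) holds when $h$ is a sufficiently small multiple, depending on $c_1$, of the minimum in (2.4).

Write $f=f_{a_0+a_1\phi}$. For small $c_1$, we have $k\sup f^2\le1/2$ and $\int f^2\lesssim c_1^2b^2$. Choose $\sigma^2=1-kf^2$. Given $(Q,X_1)$, the vector

$$
\big(X_2,\dots,X_p,\ Y-f_{G_1}(Q)X_1\big)
$$

is standard Gaussian under $\mathbb P_0$. Under the alternative it is $N(0,I+S_J)$, where the only nonzero entries of $S_J$ equal $f(Q)$ and link the last coordinate to those in $J$.

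For two sets $J$ and $J'$, the one-observation likelihood ratios have the following inner product under $\mathbb P_0$:

$$
E\det(I-S_JS_{J'})^{-1/2}=E\frac1{1-f(Q)^2|J\cap J'|}\le\exp\Big(2|J\cap J'|\int f^2\Big).
$$

For $4n$ observations and small $c_1$, the bound is at most $p^{\nu|J\cap J'|}$, because $\ell_n\lesssim\log p$. A convex function of a sum has no larger mean under sampling without replacement than with replacement (Hoeffding, 1963, Theorem 4). The second moment of the mixture likelihood ratio is therefore at most

$$
\Big(1+\frac{kp^\nu}{p-1}\Big)^k\le\exp(2p^{-\nu})\to1 .
$$

So the total variation distance between the mixture and $\mathbb P_0$ tends to zero.

In each of Steps 1 and 2, the optimal thresholds differ by $h$ and the total variation distance is at most $1/4$. Any estimator thus errs by at least $h/2$ with probability at least $3/8$ under one of the distributions.

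By (S2.6), the values of $\beta_1^*$ also differ by at least $ch$. In Step 1, both factors of $|\beta_1^*|$ increase. In Step 2, $G_1$ changes by only $O(h^\kappa)=o(h)$.

Finally, a uniformly valid confidence set contains both $\tau_0$ and $\tau_1$ with $\mathbb P_0$-probability at least $3/4-2\alpha-o(1)$. This proves (ii) and (iii), and it proves (i) with $L$ replaced by a constant.

*Step 3: many threshold variables.* It remains to obtain the term $(\log d/n)^{1/(2\kappa-1)}$ for $d\ge16$. Let $S=\{Q\notin[h,1-h]\}$. Off $S$, put $Q_j=Q$. On $S$, let $Q_j$ equal $Q$ or $1-Q$ according to independent fair coins. Each $Q_j$ is uniform. Given $S$, the signs $v_j=2\cdot\mathbf 1\{Q_j<1/2\}-1$ are independent and symmetric. For small $h$, the distance between the rules $(j,\tau)$ and $(j',\tau')$ is $|\tau-\tau'|+h\mathbf 1\{j\ne j'\}$.

Let $G=G_1-h^\kappa/\sqrt{\tau(1-\tau)}$, with $G_1$ the base function. Under hypothesis $j$, set

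$$
Y=\{f_G(Q)+h^{\kappa-1}v_j\mathbf 1_S\}X_1+U .
$$

Since $f_G$ vanishes on $S$,

$$
R(j',\tau)=EY^2-\Big(G_1(\tau)-\frac{h^\kappa\mathbf 1\{j'\ne j\}}{\sqrt{\tau(1-\tau)}}\Big)^2 .
$$

The optimum is $(j,\tau_0)$, and the excess risk is at least $|\tau-\tau_0|^\kappa/2+h^\kappa\mathbf 1\{j'\ne j\}$. Each hypothesis therefore belongs to $\mathcal P_\kappa$, and the $d$ optima are at mutual distance $h$.

The pairwise Kullback–Leibler divergences are $O(nh^{2\kappa-1})$. They are at most $(\log d)/4$ when $h$ is a small multiple of $(\log d/n)^{1/(2\kappa-1)}$. Fano's inequality then bounds the probability of misidentifying $j$ below by $1-1/4-\log2/\log d\ge1/2$. This completes the proof of (i). ∎

*Proof of Proposition 1.* Let $k=\lfloor s_0/2\rfloor$ and $G=\{1-c_2(\tau-\tau_0)^2\}^{1/2}$, where $c_2\in(0,1/2]$ is chosen below. Put $G_j=G/\sqrt k$ for $j\le k$. Then $R(\tau)-R(\tau_0)=c_2(\tau-\tau_0)^2$, so the distribution is in $\mathcal P_2$ when $c_0\le c_2$. By (S2.6), the projection coefficient $\vartheta_\tau=(\beta(\tau)',\delta(\tau)')'$ is $2k$-sparse for every $\tau$ and is Lipschitz in $\ell_2$. Put $t=\lambda_n\sqrt k\asymp\sqrt\varepsilon$.

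Fix $\tau$, and let $v$ be the difference between the minimizer of (4.1) and $\vartheta_\tau$. With high probability, uniformly over the grid, the empirical score at $\vartheta_\tau$ is $O(b)$ in $\ell_\infty$. The penalty weights are within $O(b)$ of $1$ and $\sqrt\tau$. As in Lemma S.2, $|v|_*\lesssim1$. For large $K$, moving from $\vartheta_\tau$ to the minimizer therefore changes the objective by at least

$$
c|v|_2^2+(cK-C)|v|_*-Ct|v|_2\ \ge\ -C_1t^2 ,
$$

where $C_1$ depends on neither $c_2$ nor $K$.

By (S2.6), the coefficient penalty at $\vartheta_\tau$ is

$$
t\,\pi(\tau)+O(tb),\qquad\pi(\tau)=G(\tau)\frac{1+\sqrt\tau}{\sqrt{1-\tau}} .
$$

The derivative $a=\pi'(\tau_0)$ is bounded away from zero and infinity, and does not depend on $c_2$.

Now consider $x=\tau-\tau_0=O(t)$. By (S1.1), the empirical loss at $(\vartheta_\tau,\tau)$ minus that at $(\vartheta_{\tau_0},\tau_0)$ equals

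$$
c_2x^2+O_P\big(\sqrt{t\log n/n}+\log n/n\big)
$$

uniformly in $x$. The remainder is $o_P(t^2)$, because $nt^3/\log n\to\infty$. Both $tb$ and the variation of the anchoring penalty are $O(t^2/\sqrt k)=o(t^2)$.

Up to an additive constant and $o_P(t^2)$, the profile criterion thus lies between $c_2x^2+atx-C_1t^2$ and $c_2x^2+atx$. For $|x|\le t$, it is at least $-(a+C_1)t^2$. At the grid point nearest to $x=-at/(2c_2)$, it is at most $-a^2t^2/(4c_2)$. Choose $c_2$ so small that $a^2/(4c_2)\ge a+C_1+1$. Then, with probability tending to one, $|\widehat\tau-\tau_0|>t\ge\sqrt\varepsilon$. ∎
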